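# How Random Must the Unmasking Order Be? Sharp Guarantees for Steered Masking Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking diffusion samples a distribution on $[S]^d$ to KL accuracy $\varepsilon$ in $\widetilde O(\mathcal D/\varepsilon)$ steps, where $\mathcal D$ is the effective total correlation of Dmitriev, Huang and Wei. This guarantee and its refinements unmask tokens in a uniformly random order. We ask which features of that randomness are needed.

Uniformity is not needed. A planner may give every token its own unmasking probability, as an arbitrary function of everything generated so far. If these probabilities obey a per-token speed limit $\kappa$, the discretization error is at most $24\kappa\mathcal D$. The bound and the speed limit are sharp up to constants. In particular, any rule for choosing positions, including greedy confidence, inherits the adaptive guarantee once its choices are randomly delayed.

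In contrast, the orders cannot be subsampled. For a typical list of $m$ random orders there is a target over a large vocabulary, with $\mathcal D=O(\log^3 m\log d)$, on which every listed order needs $\Omega(d)$ steps. The construction uses conditional disclosure of secrets.

## 1 Introduction

A masking diffusion model starts from $d$ masked tokens and fills in several of them per network evaluation. Tokens filled in together are drawn independently, which biases the output. Dmitriev, Huang and Wei (2026a) controlled this bias by the *effective total correlation* $\mathcal D$ of the target. It is at most the total correlation $\mathcal C$ and the dual total correlation $\mathcal B$, and it can be constant when both are of order $d$.

Their sampler belongs to a class that they call $\tau$-bridging strategies, in which each coordinate follows its own Markov chain between evaluations. It is a special member of that class: the tokens have independent and identically distributed clocks, so the order of generation is uniform. Practical decoders depart from this in two ways. Some steer the order using the model's confidence (Chang et al., 2022; Kim et al., 2025), and others use a few prescribed orders. This leads to the question:

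> *Which features of the random order does adaptivity depend on?*

### 1.1 Adaptivity and the unmasking order

Uniform orders are well understood. Li and Cai (2025) bounded their error by $\mathcal B+\mathcal C$ times the fraction of tokens revealed per step. Chen, Cong and Li (2025) and Lavenant and Zanella (2025) found an exact formula. Zhao and Cai (2026) adapted to $\mathcal B$ or $\mathcal C$ without prior knowledge, while Wainwright (2026) and Secchi and Zanella (2026) optimized the step sizes for a given target. These analyses average entropies over uniformly random subsets, which a steered sampler may never visit.

For steered samplers the error is known to be bounded by a sum of conditional total correlations (Ben-Hamu et al., 2025; Lavenant and Zanella, 2025; Wen et al., 2026). The closest guarantee for general targets is due to Cai and Li (2026). They choose block sizes from predicted entropies and need $\widetilde O(\mathcal H/\varepsilon)$ expected steps, where $\mathcal H\ge\mathcal D$ is the entropy of the target. Their order is still uniform, and they show that sorting by entropy can produce error $\Omega(\mathcal H)$. Li, Jin and Wei (2026) show that, for a known target, mixing a few schedules can beat every deterministic rule.

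To our knowledge, no bound in terms of $\mathcal D$ is known for general value-dependent orders. Nor has it been asked whether a short list of orders can serve all targets.

### 1.2 Our contributions

- **Adaptivity under arbitrary steering.** Every planner that obeys a per-token speed limit $\kappa$ has discretization error at most $24\kappa\mathcal D$, for every target and vocabulary size. Any decoding rule can be made to comply at an additive cost of $\widetilde O(1/\kappa)$ steps.

- **Sharpness.** On every target, the worst planner of speed $\kappa$ has path error of order exactly $\kappa\mathcal D$. A fixed schedule with such a guarantee must obey the limit, up to a constant, on all but $O(1/\kappa)$ expected reveals per step.

- **Failure of short lists.** A typical list of polynomially many orders needs $\Omega(d)$ steps on a target for which independent clocks need $\operatorname{polylog}(d)$. A polynomial gap persists for lists of size $\exp(d^{1/3-\eta})$, for any $\eta>0$.

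The upper bound replaces averaging over subsets by a potential argument across one fixed cut of the coordinates. The lower bound builds a target in which the tokens already revealed identify the order and make the next two tokens dependent.

| Paper | Order | Steps, up to logarithms |
|---|---|---|
| Chen et al. (2025); Zhao and Cai (2026) | uniform | $\mathcal B/\varepsilon$ or $\mathcal C/\varepsilon$ |
| Dmitriev et al. (2026a) | uniform | $\mathcal D/\varepsilon$ |
| Wainwright (2026) | uniform, tuned step sizes | at most $\mathcal D/\varepsilon$ |
| Cai and Li (2026) | uniform, value-dependent block sizes | $\mathcal H/\varepsilon$ in expectation |
| **Corollary 1** | any $N_0$-round rule, randomly delayed | $N_0+\mathcal D/\varepsilon$ |
| **Theorem 3** | typical list of polynomial size | $\Omega(d)$, even if $\mathcal D=\operatorname{polylog}(d)$ |

*Table 1: Comparison with earlier work.*

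### 1.3 Notation

Throughout, $d\ge2$ and $X\sim q$ takes values in $[S]^d$. We write $X^U=(X^i)_{i\in U}$ and $X^{-i}=X^{[d]\setminus\{i\}}$. Entropy and mutual information are $\mathcal H$ and $\mathrm I$, in nats. The total correlation is $\mathcal C(X^U)=\sum_{i\in U}\mathcal H(X^i)-\mathcal H(X^U)$, and its conditional version conditions every term. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Preliminaries

### 2.1 Effective total correlation

Let $R_u$ contain each index independently with probability $u$, and put $F(u)=\mathbb E\,\mathcal H(X^{R_u})$, where the expectation is over the index set. Differentiating this polynomial gives

$$F'(u)=\sum_i\mathbb E\,\mathcal H(X^i\mid X^{R_u\setminus\{i\}}),\qquad \psi(u):=-F''(u)=\sum_{i\ne j}\mathbb E\,\mathrm I(X^i;X^j\mid X^{R_u\setminus\{i,j\}})\ge0.$$

The function $\mathcal I(t)$ of Dmitriev et al. (2026a) equals $u^2\psi(u)$ at $u=e^{-t}$. Their definition therefore reads

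$$\mathcal D(q)=\int_0^1u\min\{1,\log(1/u)\}\,\psi(u)\,du.\tag{1}$$

They prove $\mathcal D\le\min\{\mathcal B,\mathcal C\}$, where $\mathcal B=\mathcal H(X)-\sum_i\mathcal H(X^i\mid X^{-i})$. In particular, $\mathcal D\le\mathcal H(X)$.

### 2.2 Steered samplers

For a partially masked state $y$, let $q^i(\cdot\mid y)$ be the law of $X^i$ given the unmasked entries. This is the masking score up to a known factor depending on time. We are given probability vectors $\widehat q^{\,i}(\cdot\mid y)$. They are *exact* if they equal $q^i(\cdot\mid y)$ whenever $y$ is consistent with the support of $q$.

**Algorithm 1 (steered unmasking).** Start from the all-masked state $y_0$. For $k=0,\dots,N-1$:

1. A *planner* maps the history $(y_0,\dots,y_k)$ to hazards $a_k^i\in[0,1]$, with $a_k^i=0$ for unmasked tokens.
2. Each token $i$ joins the block $B_k$ independently with probability $a_k^i$.
3. Each $i\in B_k$ is filled in independently from $\widehat q^{\,i}(\cdot\mid y_k)$, giving $y_{k+1}$.

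The planner must leave nothing masked after step $N-1$, and $p_{\rm output}$ denotes the law of $y_N$. The planner may inspect all predicted distributions, but not the values about to be drawn. Our upper bounds extend to randomized planners by convexity.

This is a $\tau$-bridging strategy with history-dependent rates. A *schedule* is a planner whose hazards for masked tokens are fixed in advance. It is *common* if they do not depend on $i$. With normalized scores, and apart from initialization, the masking sampler of Dmitriev et al. (2026a) is a common schedule.

### 2.3 Score estimation

The *reference process* draws $X\sim q$ and runs Algorithm 1, revealing $X^i$ in step 3. Unless stated otherwise, expectations refer to this process. A subscript $k$ on $\mathcal H$, $\mathrm I$ or $\mathcal C$ means that the quantity is computed under $q(\cdot\mid y_k)$, with index sets held fixed. The *path error* is

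$$\mathcal E=\mathbb E\sum_k\mathcal C_k(X^{B_k}).$$

**Assumption 1.** $\ \mathbb E\sum_{k,i}a_k^i\,\mathsf{KL}\big(q^i(\cdot\mid y_k)\,\|\,\widehat q^{\,i}(\cdot\mid y_k)\big)\le\varepsilon_{\rm score}$.

This is the score entropy loss of a normalized estimator, weighted by the states and positions that the planner uses. Small average error on uniformly random masks cannot replace it (Wen et al., 2026).

## 3 Main results

### 3.1 Steering the order

#### 3.1.1 An adaptive guarantee for every slow planner

The *exposure* of token $i$ before step $k$ is $A_k^i=\sum_{j<k}a_j^i$.

**Definition 1 (speed limit).** Let $\kappa\in(0,1/4]$. A token is *ripe* if $A_k^i\ge\log(d/\kappa)$. A planner has *speed $\kappa$* if, at every step of every history, all masked tokens that are not ripe, with at most one exception, satisfy

$$a_k^i\le\kappa\min\{1,\;A_k^i+1/d\}.\tag{2}$$

The planner may pause any token for any length of time, and it may favor one token over another by any factor. The exception lets it reveal one token outright at each step, such as the most confident one.

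**Theorem 1.** *For every target $q$ and every planner of speed $\kappa$, we have $\mathcal E\le24\kappa\,\mathcal D(q)$. Hence, under Assumption 1,*

$$\mathsf{KL}(q\,\|\,p_{\rm output})\le\varepsilon_{\rm score}+24\kappa\,\mathcal D(q).$$

The bound has no further dependence on $S$, $d$ or $N$. Although $\mathcal D$ is defined through uniform masks, it controls planners whose masks are exponentially unlikely under that law and are correlated with the data.

*Proof sketch.* We first find a cut $[d]=U\sqcup V$ for which $\mathrm I(X^U;X^V)$, $\mathcal C(X^U\mid X^V)$ and $\mathcal C(X^V\mid X^U)$ are all $O(\mathcal D)$. A token incurs error when the rest of its block carries information about it. Part of this information would remain even if the opposite side were known. The cap $a_k^i\le\kappa$ charges that part to the conditional total correlations.

The rest is a decrease in the token's mutual information with the opposite side. Using the other half of (2), summation by parts charges it to the token's earlier chances of being revealed. Those charges telescope to $\mathrm I(X^U;X^V)$ plus the error itself. Appendix B.1 gives the proof.

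A *full-speed clock* uses equality in (2) until its token is ripe, and then uses hazard $1$. It finishes within $\ell_\kappa:=3\kappa^{-1}\log(d/\kappa)$ steps.

**Corollary 1.** *Let $\kappa\in(0,1/4]$.*

1. *(Random delays.) Let any rule nominate tokens from the history, nominating all of them within $N_0$ steps. Start a full-speed clock for each token when it is nominated. Then $N\le N_0+\ell_\kappa$ and $\mathcal E\le24\kappa\mathcal D$.*
2. *(Staging.) Let any planner with hazards in $\{0,1\}$ use $N_0$ blocks and have path error $\mathcal E_0$. Fill its blocks one after another, each with full-speed clocks. Then $N\le N_0\ell_\kappa$ and $\mathcal E\le\min\{\mathcal E_0,24\kappa\mathcal D\}$.*

In part 1, a token's value is drawn when its clock rings, using the context available then. Thus $\widetilde O(1+\mathcal D/\varepsilon)$ extra steps bring the discretization error of confidence, margin or left-to-right nomination down to $\varepsilon$.

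Part 2 keeps whatever a good planner gains. For example, recursive bisection samples every Markov chain exactly in $O(\log d)$ blocks. Its staged version remains exact on Markov chains and has error at most $24\kappa\mathcal D$ on every other target.

#### 3.1.2 Matching lower bounds

**Theorem 2.** *Suppose the conditionals are exact.*

*(a) For every $q$ and $\kappa\in(0,1/4]$, the supremum of $\mathcal E$ over common schedules of speed $\kappa$ is $\gtrsim\kappa\mathcal D(q)$.*

*(b) Fix a schedule, a step $k$ and $v\in(0,1]$. Suppose the tokens with $a_k^i\ge v\min\{1,A_k^i\}$ contribute at least $1000/v$ to $\mathbb E|B_k|$. Then some non-product target has $\mathcal E\ge v\mathcal D/20$.*

*(c) Fix a common schedule and a step $k_0$ such that $A:=A_{k_0}\in[1/d,\frac12\log d]$ and $a_k\le1/4$ for $k<k_0$. Put $w=\min\{1,A\}$. Suppose $vw\le a_k\le w/4$ at every step $k\ge k_0$ with $A_k<A+w$. Then some binary target with $\mathcal D\le\log2$ has $\mathsf{KL}(q\,\|\,p_{\rm output})\gtrsim v$.*

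Part (a) and Theorem 1 show that, on each target, uniform orders are within a constant of the *worst* planner of speed $\kappa$. Part (b) shows that a schedule with $\mathcal E\le\kappa\mathcal D$ for all targets can exceed speed $21\kappa$ on only $O(1/\kappa)$ expected reveals per step. Part (c) shows that sustained speeding is visible in the output as well as in the path. The proof is in Appendix B.3.

### 3.2 Subsampling the orders

For a fixed target, most random orders are good, by Markov's inequality. One might hope to draw a long list of orders once and use it for all targets, so that the network need only be trained on that list. We show that this fails.

An *order* is a permutation $\sigma$ of $[d]$, with prefixes $\sigma[j]=\{\sigma(1),\dots,\sigma(j)\}$. A list $\Sigma$ of orders is *$\delta$-separated* if

$$|\sigma[j]\setminus\sigma'[j]|\ge\delta d\qquad\text{for all distinct }\sigma,\sigma'\in\Sigma\text{ and all }d/4\le j\le3d/4.$$

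For independent uniform orders this count is hypergeometric with mean at least $3d/16$. By Hoeffding's inequality, $m$ such orders are $\frac18$-separated with probability at least $1-m^2de^{-d/96}$.

A sampler *follows $\Sigma$* if it first picks $\sigma\in\Sigma$ and then fills in consecutive segments of $\sigma$ as in step 3 of Algorithm 1. Its choices may be random and may depend on $q$. Segment lengths may also depend on the tokens already generated.

**Theorem 3.** *Let $d\ge8$, let $\Sigma$ be a $\delta$-separated list of $m\ge2$ orders, and put $n=\lceil\delta^{-1}\log(8m)\rceil$. Consider samplers that follow $\Sigma$, use exact conditionals, and always take at most $d/8$ steps.*

*(a) There is one target over a finite vocabulary, with $\mathcal D\lesssim n^3\log d$, on which every such sampler has $\mathsf{KL}(q\,\|\,p_{\rm output})\ge1$.*

*(b) Suppose the sampler draws its order and segments in advance, from a law that does not depend on the target. Then it has total variation error at least $0.9$ on some target for which $\mathcal D$ and $\log S$ are at most $2^{O(\sqrt n\log n)}\sqrt d\log d$.*

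Take a typical list of polynomial size. By Corollary 1, independent clocks reach any fixed accuracy in $O(\log^5d)$ steps on the target in (a), and in $d^{1/2+o(1)}$ steps on the target in (b).

Part (a) uses an extremely large vocabulary, so this comparison relies on Theorem 1 being free of $S$. Its error is also carried by a rare event. Part (b) has a smaller gap, but its tokens have $d^{1/2+o(1)}$ bits and most outputs are invalid.

*Proof sketch.* Choose $n$ random tokens as selectors. By separation, the set of selectors in a prefix usually identifies the order. We give the selectors cryptographic shares which, for that set, disclose the XOR of each consecutive pair of payloads in that order and nothing else. Each payload of the next pair is then uniform but determines its partner. Drawing the two together therefore tends to leave the support. Conditional disclosure of secrets serves all $m$ orders at a cost far below $m$. Appendix C gives the proof.

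## 4 Discussion

Adaptivity to $\mathcal D$ does not require a uniform order, or one that is independent of the generated values. It is enough that each token's exact reveal step is decided by its own coins under the speed limit. A large random sample of orders is not a substitute for those coins.

Several questions remain. Theorem 3 assumes separation and large tokens, so it does not exclude a specially designed short list, or a short list for a fixed vocabulary. Theorem 1 does not cover rules that draw candidate values before deciding which to keep. Finally, one can ask for a steered version of the adaptive uniform diffusion sampler of Dmitriev et al. (2026b).

## Appendix A. Technical preparations

Write $\mathbb E_k$ for expectation given $(y_0,\dots,y_k)$. The probability of a history given $X=x$ is the same for all $x$ consistent with $y_k$, and is zero otherwise. So given the history, $X$ has law $q(\cdot\mid y_k)$ and is independent of $B_k$. For fixed index sets $P,P'$ this gives

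$$\mathbb E_k\,\mathcal H_{k+1}(X^P\mid X^{P'})=\mathbb E_k\,\mathcal H_k(X^P\mid X^{P'\cup B_k}).\tag{3}$$

The first lemma is the known decomposition mentioned in Section 1.1.

**Lemma 1.** *Under Assumption 1, $\mathsf{KL}(q\,\|\,p_{\rm output})\le\mathcal E+\varepsilon_{\rm score}$. Moreover,*

$$\mathbb E\sum_{k,i}a_k^i\,\mathcal H_k(X^i)=\mathcal H(X)+\mathcal E.\tag{4}$$

*Proof.* Given the history, the reference process and the sampler draw $B_k$ from the same law. Given also $B_k$, the divergence between their updates is

$$\mathcal C_k(X^{B_k})+\sum_{i\in B_k}\mathsf{KL}\big(q^i(\cdot\mid y_k)\,\|\,\widehat q^{\,i}(\cdot\mid y_k)\big).$$

The chain rule and data processing give the first claim.

By (3), $\mathbb E_k\mathcal H_k(X^{B_k})=\mathcal H_k(X)-\mathbb E_k\mathcal H_{k+1}(X)$. Hence $\mathbb E\sum_k\mathcal H_k(X^{B_k})=\mathcal H(X)$, which gives (4). ∎

For a cut $[d]=U\sqcup V$, with empty sides allowed, put

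$$I_*=\mathrm I(X^U;X^V),\qquad C_*=\mathcal C(X^U\mid X^V)+\mathcal C(X^V\mid X^U),\qquad\Psi=C_*+2I_*.$$

The next lemma is related to Wainwright's (2026) comparison of $\mathcal D$ with the Tononi–Sporns–Edelman complexity, an average of mutual informations across cuts.

**Lemma 2.** *Some cut has $\Psi\le6\mathcal D$.*

*Proof.* Choose the cut uniformly. The side opposite to $i$ is then a uniform subset of $[d]\setminus\{i\}$. Taylor's formula at $1/2$, with $F(0)=0$, gives

$$\mathbb EI_*=2F(\tfrac12)-F(1)=\int_0^1\min\{u,1-u\}\,\psi(u)\,du,$$

$$\mathbb EC_*=F'(\tfrac12)-2\big(F(1)-F(\tfrac12)\big)=2\int_{1/2}^1(1-u)\,\psi(u)\,du.$$

Thus $\mathbb E\Psi\le4\int_0^1\min\{u,1-u\}\psi(u)\,du$. The weight in (1) is at least $\min\{u,1-u\}\log2$. This is immediate for $u\le1/2$, and follows from concavity of $u\log(1/u)$ for $u\ge1/2$. Finally, $4/\log2<6$. ∎

## Appendix B. Proofs of results in Section 3.1

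### B.1 Proof of Theorem 1

Fix the cut of Lemma 2, and let $O(i)$ be the side not containing $i$. Define

$$g_k^i=\mathcal H_k(X^i\mid X^{O(i)}),\qquad J_k^i=\mathrm I_k(X^i;X^{O(i)}),$$

$$\Delta_k^i=\mathbb E_k\,\mathrm I_k(X^i;X^{B_k\setminus\{i\}}),\qquad\Gamma_k^i=\mathbb E_k\,\mathrm I_k(X^i;X^{B_k\setminus\{i\}}\mid X^{O(i)}).$$

All four are nonnegative and vanish once $i$ is unmasked. Also $g_k^i+J_k^i=\mathcal H_k(X^i)$.

**Step 1: reduction to single tokens.** For any enumeration $i_1,i_2,\dots$ of a set $B$,

$$\mathcal C_k(X^B)=\sum_{r\ge2}\mathrm I_k(X^{i_r};X^{i_1},\dots,X^{i_{r-1}})\le\sum_{r\ge2}\mathrm I_k(X^{i_r};X^{B\setminus\{i_r\}}).$$

List the exceptional token first if it belongs to $B_k$. The event $i\in B_k$ is conditionally independent of $B_k\setminus\{i\}$. Hence $\mathcal E\le\mathcal E_{\rm slow}+\mathcal E_{\rm ripe}$, where

$$\mathcal E_{\rm slow}=\mathbb E\sum_{(k,i)\text{ satisfying }(2)}a_k^i\Delta_k^i,\qquad\mathcal E_{\rm ripe}=\mathbb E\sum_{(k,i)\text{ ripe}}a_k^i\Delta_k^i.$$

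**Step 2: summation by parts.** Fix $i$ and omit it from the notation. Identity (3) gives

$$\mathbb E_kg_{k+1}=(1-a_k)(g_k-\Gamma_k),\qquad\mathbb E_k[g_{k+1}+J_{k+1}]=(1-a_k)(g_k+J_k-\Delta_k).$$

The first equation telescopes to

$$\mathbb E\sum_k(1-a_k)\Gamma_k=g_0-\mathbb E\sum_ka_kg_k.$$

Subtracting the two equations and using $J_k\ge0$ gives

$$(1-a_k)\Delta_k\le(1-a_k)\Gamma_k+J_k-\mathbb E_kJ_{k+1}.$$

Let $w_k=\min\{1,A_k+1/d\}$. Then $w_{k+1}$ is determined by $(y_0,\dots,y_k)$, and $0\le w_{k+1}-w_k\le a_k$. Since $J_N=0$,

$$\sum_kw_{k+1}(J_k-J_{k+1})=w_0J_0+\sum_k(w_{k+1}-w_k)J_k\le\frac{J_0}d+\sum_ka_kJ_k.$$

Combining the last three displays with $w_{k+1}\le1$ yields

$$\mathbb E\sum_kw_{k+1}(1-a_k)\Delta_k\le g_0-\mathbb E\sum_ka_kg_k+\frac{J_0}d+\mathbb E\sum_ka_kJ_k.\tag{5}$$

**Step 3: summing over tokens.** By (3) and subadditivity,

$$\mathcal H_k(X^U\mid X^V)-\mathbb E_k\mathcal H_{k+1}(X^U\mid X^V)=\mathbb E_k\mathcal H_k(X^{B_k\cap U}\mid X^V)\le\sum_{i\in U}a_k^ig_k^i.$$

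Sum over $k$, and add the same bound with $U$ and $V$ exchanged. This gives

$$\mathbb E\sum_{k,i}a_k^ig_k^i\ge\mathcal H(X^U\mid X^V)+\mathcal H(X^V\mid X^U)=\mathcal H(X)-I_*.$$

By (4), it follows that $\mathbb E\sum_{k,i}a_k^iJ_k^i\le I_*+\mathcal E$. We also have $\sum_ig_0^i=C_*+\mathcal H(X)-I_*$ and $J_0^i\le I_*$. So the right side of (5), summed over $i$, is at most $\Psi+\mathcal E$.

Condition (2) implies $a_k\le\frac\kappa{1-\kappa}w_{k+1}(1-a_k)$. Every term on the left of (5) is nonnegative, so

$$\mathcal E_{\rm slow}\le\frac\kappa{1-\kappa}(\Psi+\mathcal E).\tag{6}$$

**Step 4: ripe tokens.** Let $\phi_i=\mathsf{KL}(q^i(\cdot\mid X^{-i})\,\|\,q^i)$, where $q^i$ is the marginal law of $X^i$. While $i$ is masked,

$$\Delta_k^i\le\mathrm I_k(X^i;X^{-i})=\mathbb E_k\phi_i-\mathsf{KL}(q^i(\cdot\mid y_k)\,\|\,q^i)\le\mathbb E_k\phi_i.$$

Token $i$ therefore contributes at most $\mathbb E[\phi_i\,\mathbf 1\{i\text{ is revealed when ripe}\}]$ to $\mathcal E_{\rm ripe}$.

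Conditionally on $X$, the process $e^{A_k^i}\mathbf 1\{i\text{ is masked in }y_k\}$ is a nonnegative supermartingale started at $1$, because $(1-a)e^a\le1$. So the conditional probability that $i$ becomes ripe while masked is at most $\kappa/d$. For $i\in U$,

$$\mathbb E\phi_i=\mathrm I(X^i;X^V)+\mathrm I(X^i;X^{U\setminus\{i\}}\mid X^V)\le I_*+C_*\le\Psi,$$

and likewise for $i\in V$. Thus $\mathcal E_{\rm ripe}\le\kappa\Psi$.

Together with (6), this gives $(1-2\kappa)\mathcal E\le2\kappa\Psi$. Hence $\mathcal E\le4\kappa\Psi\le24\kappa\mathcal D$, and Lemma 1 completes the proof. ∎

### B.2 Proof of Corollary 1

At full speed, $A+1/d$ is multiplied by $1+\kappa$ per step until it reaches $1$. Afterwards it grows by $\kappa$ per step. The clock therefore uses at most

$$\Big\lceil\frac{\log d}{\log(1+\kappa)}\Big\rceil+\Big\lceil\frac{\log(d/\kappa)}\kappa\Big\rceil+1\le\ell_\kappa$$

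steps. Both constructions have speed $\kappa$, so Theorem 1 applies.

For staging, the reference process produces the same original blocks as before. Within a block, the clocks are independent of $X$. Since conditioning reduces entropy, a token's expected entropy when it is revealed is at most its entropy at the start of its block. Identity (4) then gives $\mathcal E\le\mathcal E_0$. ∎

### B.3 Proof of Theorem 2

We repeatedly use $1-a\ge e^{-2a}$ for $0\le a\le1/2$.

**Part (a).** For a common schedule, let $\beta_k$ be the probability that a token is unmasked in $y_k$. Identity (4) and Taylor's formula recover the representation of Secchi and Zanella (2026):

$$\mathcal E=\sum_k(\beta_{k+1}-\beta_k)F'(\beta_k)-F(1)=\sum_k\int_{\beta_k}^{\beta_{k+1}}(\beta_{k+1}-u)\,\psi(u)\,du.$$

We use a randomly shifted version of the log-odds grid of Wainwright (2026). Take $\theta$ uniform on $[0,\kappa/2)$, set $\beta_0=0$ and $\beta_{2K}=1$, and let

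$$\log\frac{\beta_k}{1-\beta_k}=\theta+\frac{(k-K)\kappa}2\qquad(0<k<2K).$$

The interior hazards are at most $(e^{\kappa/2}-1)\beta_k\le\kappa\min\{1,A_k\}$. For large $K$, the first hazard is below $\kappa/d$, and tokens are ripe at the last step. So the schedule has speed $\kappa$.

Fix $u\in(0,1)$ and let $K$ be large. With probability $1/2$, the next grid point exceeds $u$ by at least $\kappa/4$ in log-odds. It then exceeds $u$ by at least $(1-e^{-\kappa/4})u(1-u)$. By Fatou's lemma,

$$\sup\mathcal E\gtrsim\kappa\int_0^1u(1-u)\psi(u)\,du.$$

Since $\min\{1,\log(1/u)\}\le2(1-u)$, the claim follows from (1).

**Part (b).** The reveal steps $T_i$ are independent, and $\mathbb P(T_i<k)\le\min\{1,A_k^i\}$. Consider a token with $a_k^i\ge v\min\{1,A_k^i\}$.

- If $\mathbb P(T_i\ge k)\ge1/2$, then $\mathbb P(T_i=k)\ge\frac v2\mathbb P(T_i<k)$. Hence $\mathbb P(T_i\le k)\le\frac3v\mathbb P(T_i=k)$.
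- Otherwise $a_k^i\ge v/2$. Hence $\mathbb P(T_i\ge k)\le\frac3v\mathbb P(T_i=k)$.

One of these two types forms a set $U$ with $\mu:=\sum_{i\in U}\mathbb P(T_i=k)\ge500/v$. Let $n_0$ and $n_1$ count its tokens with $T_i<k$ and $T_i\le k$, respectively. Both counts have variance at most $3\mu/v$. By Chebyshev's inequality, both are within $\mu/4$ of their means with probability at least $0.8$. On that event, $r=\lceil\mathbb En_0+\mu/2\rceil$ satisfies $n_0<r$ and $n_1-r\ge\mu/5$.

Let $S\ge d$ be prime. Let $X^U$ list the values, at distinct points, of a uniform polynomial of degree less than $r$ over $\mathbb F_S$. Make all other tokens constant. Any $j$ tokens of $U$ have entropy $\min\{j,r\}\log S$. So on the event above, $\mathcal C_k(X^{B_k})=(n_1-r)\log S$, and therefore $\mathcal E\ge0.16\,\mu\log S$.

Since $\mathbb En_0\le r\le\mathbb En_1$, for either type

$$\mathcal D\le\min\{\mathcal H(X),\mathcal C(X)\}=\min\{r,|U|-r\}\log S\le(3\mu/v)\log S.$$

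This proves (b).

**Part (c).** Let $\mathcal K$ be the set of steps in the hypothesis. The schedule must eventually use hazard $1$, so $\sum_{k\in\mathcal K}a_k\ge w$. Hence $\sum_{k\in\mathcal K}a_k^2\ge vw^2$. Since $\mathsf{KL}(q\|p)\ge-\log p(\operatorname{supp}q)$, it suffices to show that the sampler leaves the support with probability $\gtrsim v$. Unused tokens are constant.

If $A\le1$, take $n=\max\{2,\lfloor1/A\rfloor\}$ copies of one fair bit. Then $nA\in[\frac12,2]$ and $\mathcal D\le\log2$. For $k\in\mathcal K$, the probability that no copy is revealed before step $k$ and exactly two are revealed at step $k$ is at least

$$\binom n2a_k^2\,e^{-2nA_{k+1}}\gtrsim a_k^2/w^2.$$

These events are disjoint, and on each the two copies disagree with probability $1/2$.

If $A>1$, put $s_k=\prod_{j<k}(1-a_j)$, so that $1/d\le s_{k_0}<1/2$. Take the uniform law on even-parity strings of length $n=\lfloor1/s_{k_0}\rfloor$, for which $\mathcal D\le\mathcal C=\log2$. For $k\in\mathcal K$ we have $e^{-2}s_{k_0}\le s_k\le s_{k_0}$. The probability that exactly two of these tokens are masked in $y_k$ and both are revealed at step $k$ is

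$$\binom n2(s_ka_k)^2(1-s_k)^{n-2}\gtrsim a_k^2.$$

These events are disjoint, and on each the parity is wrong with probability $1/2$. ∎

## Appendix C. Proofs of results in Section 3.2

### C.1 Tools

**Conditional disclosure of secrets** (Gertner et al., 2000). A CDS scheme for $f:\{0,1\}^n\to\{0,1\}$ maps an $s$-bit secret and fresh randomness to $2n$ messages $M_e^c$, for $e\in[n]$ and $c\in\{0,1\}$. Each message has at most $\lambda$ bits. For an input $b$, call $(M_e^{b_e})_{e\in[n]}$ the *active* messages. If $f(b)=1$, they determine the secret. If $f(b)=0$, their law does not depend on the secret.

We use two published constructions, each valid for every $f$.

- Applebaum and Arkis (2020): $\lambda=4s$, for arbitrarily large secret lengths $s$ depending only on $n$.
- Liu, Vaikuntanathan and Wee (2018): $s=1$ and $\lambda=2^{O(\sqrt n\log n)}$.

In both cases we may assume that messages have exactly $\lambda\ge\max\{s,\log_2n\}$ bits.

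**Threshold sharing** (Shamir, 1979). For $1\le r\le n-1$, a string of at least $\log_2n$ bits can be split into $n-1$ shares of the same length. Any $r$ shares determine the string, and any $r-1$ shares are uniform whatever the string is.

**Routing** (Beneš, 1965). For a power of two $\ell\ge2$, there is a layered graph with $\ell$ inputs, $\ell$ outputs and $O(\ell\log\ell)$ edges in which every bijection from inputs to outputs is realized by vertex-disjoint paths. Join the outputs in pairs by extra edges. Then every matching on the inputs is realized by vertex-disjoint paths that meet the inputs only at their endpoints.

### C.2 The gadget

A gadget is specified by selectors $t\in[d]^n$, a threshold $r\in[n-1]$ and a set $W\subseteq[d]$. The *pattern* of $P\subseteq[d]$ is $(\mathbf 1\{t_e\in P\})_{e\in[n]}$. For $\sigma\in\Sigma$ and even $j\in[d/4,3d/4]$, the gadget is *armed at $(\sigma,j)$* if:

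1. no other order in $\Sigma$ has a prefix with the same pattern as $\sigma[j]$;
2. this pattern has exactly $r$ ones;
3. $\sigma(j+1)$ and $\sigma(j+2)$ belong to $W$.

**Lemma 3.** *Fix $(\sigma,j)$. For at least $3/4$ of all $t\in[d]^n$, condition 1 holds and condition 2 holds for some $r\in[n-1]$.*

*Proof.* For $\sigma'\ne\sigma$, the sets $\sigma[j]\setminus\sigma'[j]$ and $\sigma'[j]\setminus\sigma[j]$ each have at least $\delta d$ elements. A uniform $t$ meets all these sets except with probability at most $2me^{-\delta n}\le1/4$.

Suppose it does. A prefix of $\sigma'$ of length at most $j$ misses a selector in $\sigma[j]$, and a longer prefix contains a selector outside $\sigma[j]$. This gives condition 1. The pattern also contains both a one and a zero. ∎

The next construction combines the Benaloh–Rudich idea of sharing a secret along the edges of a graph with the conversion from CDS to secret sharing for sets of a fixed size (Liu and Vaikuntanathan, 2018; Applebaum et al., 2019).

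**Lemma 4.** *For each $(t,r,W)$ there is a random vector $G=(G^1,\dots,G^d)$ of bit strings, of total length $O(n^2\lambda|W|\log d)$, with the following properties. For $i\in W$, the string $G^i$ contains an $s$-bit payload $z_i$. If the gadget is armed at $(\sigma,j)$, then $z_{\sigma(j+2)}$ is uniform and independent of $G^{\sigma[j]}$, but is a function of $G^{\sigma[j+1]}$.*

*Proof.* We may assume $W\ne\emptyset$. Take a routing graph with $O(|W|\log d)$ edges whose inputs include $W$.

Consider a pattern $b$ that occurs among the prefixes of exactly one order $\sigma\in\Sigma$. Fix disjoint paths joining all pairs $\{\sigma(j+1),\sigma(j+2)\}\subseteq W$ with $j$ even, and let $E_b$ be their edge set. For all other patterns put $E_b=\emptyset$.

Construct $G$ as follows, using fresh randomness for every scheme.

- Give each vertex $u$ an independent uniform label $z_u\in\{0,1\}^s$. Token $i\in W$ stores $z_i$.
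- For each edge $uu'$, run CDS with secret $z_u\oplus z_{u'}$ and predicate $f(b)=\mathbf 1\{uu'\in E_b\}$. Let $M_e^c$ now denote the concatenation of the corresponding messages over all edges.
- Party $e\in[n]$ receives $M_e^1$. The string $M_e^0$ is shared with threshold $r$ among the other $n-1$ parties.
- Token $t_e$ stores everything that party $e$ receives.

There are $n^2$ stored messages and shares, each of length $O(\lambda|W|\log d)$. This gives the length bound.

Suppose the gadget is armed at $(\sigma,j)$, and let $b$ be the pattern of $\sigma[j]$. Exactly $r$ parties are stored in $G^{\sigma[j]}$. If $b_e=0$, they hold $r$ shares of $M_e^0$. If $b_e=1$, they hold $M_e^1$ and only $r-1$ shares of $M_e^0$. Their holdings therefore determine the active messages and can be simulated from them. By the CDS property, the holdings determine

$$Z=(z_u\oplus z_{u'})_{uu'\in E_b},$$

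and their conditional law given all the labels depends only on $Z$.

Let $\gamma$ be the path joining $\sigma(j+1)$ to $\sigma(j+2)$. Adding one fixed string to every label on $\gamma$ preserves the law of the labels. It also leaves $Z$ and all payloads in $\sigma[j]$ unchanged. Hence $z_{\sigma(j+2)}$ is uniform and independent of $G^{\sigma[j]}$.

Finally, summing $Z$ along $\gamma$ gives $z_{\sigma(j+1)}\oplus z_{\sigma(j+2)}$. So $G^{\sigma[j+1]}$ determines $z_{\sigma(j+2)}$. ∎

### C.3 Proof of Theorem 3

Let $q^\circ$ be the law of finitely many independent gadgets, concatenated token by token. Let $c(\sigma,j)$ count those armed at $(\sigma,j)$.

Run the sampler, exposing its tokens one at a time in the order $\sigma$. Call an even $j\in[d/4,3d/4]$ a *test* if positions $j+1$ and $j+2$ lie in the same segment. This is known before position $j+2$ is drawn. The range contains at least $d/4-1$ even integers, and there are at most $d/8-1$ boundaries between segments. So every run has at least $d/8$ tests.

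At a test, suppose the first $j+1$ tokens are consistent with the support. By Lemma 4, they force $c(\sigma,j)$ payloads of the next token. The sampler draws that token conditionally on a subset of $\sigma[j]$. By Lemma 4 and independence of the gadgets, the forced payloads are jointly uniform under this conditional law. Thus

$$\mathbb P(\text{the run stays consistent at test }j\mid\text{past})\le2^{-s\,c(\sigma,j)}.\tag{7}$$

**Part (a).** Use the Applebaum–Arkis scheme and $W=[d]$, with one gadget for every $(t,r)\in[d]^n\times[n-1]$. Lemmas 3 and 4 give

$$c(\sigma,j)\ge\tfrac34d^n,\qquad\mathcal H(q^\circ)\lesssim n^3s\,d^{n+1}\log d.$$

By (7), the probability of passing all tests is at most $e^{-L}$, where $L=\frac3{32}s\,d^{n+1}\log2>1$.

Add a new symbol $\bot$, put $\alpha=1/L$, and let $q=(1-\alpha)\delta_{(\bot,\dots,\bot)}+\alpha q^\circ$. Then

$$\mathcal D(q)\le\mathcal H(q)\le\log2+\alpha\mathcal H(q^\circ)\lesssim n^3\log d.$$

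Now run the sampler on $q$. Its first token is $\bot$ with probability $1-\alpha$. Bound (7), for consistency with $\operatorname{supp}q^\circ$, still holds. Indeed, in the first segment each token is either $\bot$ or a draw from its marginal under $q^\circ$, and later consistent contexts have the conditionals of $q^\circ$. Therefore

$$p_{\rm output}(\bot,\dots,\bot)\le1-\alpha,\qquad p_{\rm output}(\operatorname{supp}q^\circ)\le\alpha e^{-L}.$$

The log-sum inequality gives $\mathsf{KL}(q\,\|\,p_{\rm output})\ge\alpha L=1$.

**Part (b).** Use the Liu–Vaikuntanathan–Wee scheme. Draw $120n$ gadget specifications independently, with $t$ and $r$ uniform and with each token placed in $W$ independently with probability $d^{-1/2}$.

Fix the sampler's order and segments. The pairs belonging to its tests are disjoint. So a given $W$ contains one of them with probability at least $1-(1-1/d)^{d/8}>1/9$. By Lemma 3, each gadget is then armed at some test with probability at least $\frac19\cdot\frac3{4n}=\frac1{12n}$.

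Apply (7) with $s=1$, and average over the specifications and the sampler's choices:

$$\mathbb E\,p_{\rm output}(\operatorname{supp}q^\circ)\le\Big(1-\frac1{24n}\Big)^{120n}\le e^{-5}.$$

The sets $W$ have expected total size $120n\sqrt d$. By Markov's inequality applied to both quantities, some choice of specifications has $p_{\rm output}(\operatorname{supp}q^\circ)\le0.1$ and total size at most $240n\sqrt d$.

For this choice, take $q=q^\circ$. The total variation error is at least $0.9$. By Lemma 4, all tokens together have $O(n^3\lambda\sqrt d\log d)$ bits, which bounds both $\mathcal D(q)$ and $\log S$. ∎
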